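\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}

\begin{document}
\title{On the Error Threshold of Sequence Reconstruction for Insertion-Deletion-Substitution Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's sequence reconstruction problem, a receiver must identify a sequence from several distinct noisy reads. For channels that mix error types, the required number of reads has mainly been studied for a fixed number of errors. When the number of errors grows with the length, one must first ask whether any number of reads is enough. In this work, we answer this question for almost all $q$-ary sequences of length $n$, where $q\geq 2$ is fixed, and for the channel with $r=O(n)$ insertions, $t$ deletions and at most $s$ substitutions. If $r+t\geq q-1$, there is a sharp threshold at $t+s=(1-1/q)n$. At or above it, no set of reads identifies any sequence. At distance $\epsilon n$ below it, for any fixed $\epsilon>0$, all but an exponentially small fraction of the sequences are identified by a bounded number of suitably chosen reads. If $r+t\leq q-2$, the threshold moves to $t+s=n$. We also show that codes of positive rate allow reconstruction whenever $(t+s)/n$ is bounded away from $1$. For the single-deletion $s$-substitution channel, we determine all $q,n,s$ for which distinct sequences always have distinct error balls.
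\end{abstract}

\begin{IEEEkeywords}
Sequence reconstruction, error threshold, insertion, deletion, substitution.
\end{IEEEkeywords}

\section{Introduction}

In the sequence reconstruction problem, one sequence is sent repeatedly over a noisy channel, and the receiver must recover it with certainty from the distinct outputs, called \emph{reads}. The set of possible reads of a sequence is its \emph{error ball}. Recovery is guaranteed once the number of reads exceeds the largest intersection of two error balls, which is known as the \emph{read coverage}. This guarantee says nothing about a sequence whose ball is smaller than the read coverage. In particular, a sequence whose ball lies inside another ball can never be recovered.

Levenshtein \cite{Lev1,Lev2} introduced the problem and found the read coverage of the substitution, deletion and insertion channels for any number of errors. Codes with a prescribed distance were later treated for insertions by Sala \emph{et al.} \cite{Sala}, and for deletions by Gabrys and Yaakobi \cite{GY}, Pham \emph{et al.} \cite{Pham} and Wang \emph{et al.} \cite{WLF}. How much noise can be tolerated at all is an older question. For deletions alone, a theorem attributed to Sch\"utzenberger and Simon \cite[Ch.~6]{Lothaire} shows that all sequences of length $n$ have distinct balls if fewer than $n/2$ symbols are deleted.

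Channels that combine the three error types were posed as an open direction in \cite{Sala}. Abu-Sini and Yaakobi \cite{AY} studied reconstruction under one insertion and one substitution, and sizes of mixed error balls were computed in \cite{AY,AMN}. Li \emph{et al.} \cite{LSG} constructed reconstruction codes for one deletion and one substitution. Our starting point is the work of Song, Cai and Quek \cite{SCQ} on one deletion and two substitutions. They showed that the largest intersection for sequences at Hamming distance at least two is $(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)$. These reconstruction results concern a fixed number of errors. We know of no earlier result on the largest error rate at which reconstruction over a mixed channel is possible.

In this work, we find that rate for the $q$-ary channel with $r=O(n)$ insertions, $t$ deletions and at most $s$ substitutions. Suppose $r+t\geq q-1$. As $(t+s)/n$ crosses $1-1/q$, the fraction of sequences that can be reconstructed drops from $1-2^{-\Omega(n)}$ to exactly zero. Thus a substitution costs as much as a deletion, and further insertions cost nothing. If $r+t\leq q-2$, the threshold is $1$ instead, so a single deletion halves the tolerable substitution rate of a binary channel. Below the threshold, and at a positive rate $(t+s)/n$, the worst-case number of reads needed for almost every sequence is within a constant factor of the size of its ball. Beyond the threshold, we give codes whose rate is optimal when $r\geq qn$. Finally, we prove exact analogues of the Sch\"utzenberger--Simon theorem for deletion-substitution channels with $t\leq q-2$ or $t=1$.

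The main proof uses reads that contain as many copies of one symbol $c$ as the channel allows. Under deletions alone, these copies mark known places in the input. Substitutions and insertions forge extra copies, so a competing sequence can place the informative parts of such a read in its own regions with few copies of $c$. We exclude this by a density increment over several scales, an idea related to the regularity lemma for words \cite{APP}. We then join local alignments by a self-matching property of the kind used for synchronization strings \cite{HS}.

We remark that our results do not evaluate the sizes of the balls. We also do not determine when \emph{all} balls are distinct if $t\geq\max\{2,q-1\}$. Example~\ref{ex} shows that the natural guess for binary sequences is false.

Section II contains the statements and auxiliary results. Section III treats error rates below $1-1/q$, and Section IV treats higher rates. Section V gives the exact results on distinct balls.

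\section{Preliminaries}

Let $\Sigma_q=\{0,\ldots,q-1\}$, where $q\geq2$ is fixed. We write $[a,b]=\{a,\ldots,b\}$ and $[n]=[1,n]$. The length of a sequence $\bm w$ is $|\bm w|$, and $|\bm w|_c$ is the number of its symbols equal to $c$. For a set $U$ of positions, $w_U$ is the corresponding \emph{subsequence}. It is a \emph{substring} if $U$ is an interval. The $q$-ary entropy function is $H_q(\tau)=\tau\log_q(q-1)-\tau\log_q\tau-(1-\tau)\log_q(1-\tau)$.

Let $r,t,s\geq0$ be integers with $t+s\leq n$, and put
$$k=n-t-s.$$
For $\bm x\in\Sigma_q^n$, the ball $B(\bm x)\subseteq\Sigma_q^{n-t+r}$ consists of the sequences obtained from $\bm x$ by exactly $t$ deletions, then at most $s$ substitutions, and then exactly $r$ insertions. A set $Z\subseteq B(\bm x)$ \emph{identifies} $\bm x$ within a code $\mathscr C$ if no other $\bm y\in\mathscr C$ has $Z\subseteq B(\bm y)$. We call $\bm x$ \emph{reconstructible} if some set of reads identifies it within $\Sigma_q^n$. Let
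$$N(\bm x)=1+\max_{\bm y\in\Sigma_q^n\setminus\{\bm x\}}|B(\bm x)\cap B(\bm y)|.$$
Then $\bm x$ is reconstructible if and only if $N(\bm x)\leq|B(\bm x)|$. In that case, $N(\bm x)$ is the least $N$ such that any $N$ distinct reads identify $\bm x$. The central result of the paper is as follows.

\begin{thm}\label{main}
Fix $0<\epsilon<1$. There are constants $\alpha,K>0$, depending only on $q$ and $\epsilon$, and for all sufficiently large $n$ a set $\mathscr R\subseteq\Sigma_q^n$ with $|\mathscr R|\geq(1-2^{-\alpha n})q^n$, such that the following hold for all $r,t,s$.
\begin{enumerate}
\item If $r+t\geq q-1$ and $t+s\geq(1-1/q)n$, then no sequence in $\Sigma_q^n$ is reconstructible.
\item If $r\leq n/\epsilon$ and $t+s\leq(1-1/q-\epsilon)n$, then every $\bm x\in\mathscr R$ is identified within $\Sigma_q^n$ by some set of at most $K$ reads.
\item If $r+t\leq q-2$ and $t+s\leq(1-\epsilon)n$, then every $\bm x\in\mathscr R$ is reconstructible.
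\end{enumerate}
In cases 2) and 3), every $\bm x\in\mathscr R$ satisfies $\frac{t+s}{n}|B(\bm x)|<N(\bm x)\leq|B(\bm x)|$.
\end{thm}

Some sequences must be excluded, since $B(0^n)\subseteq B(0^{n-1}1)$ whenever $t\geq1$. The next theorem describes what coding achieves beyond the threshold.

\begin{thm}\label{codes}
Fix $1-1/q\leq\tau<1$ and $\kappa>0$. For all sufficiently large $n$, there is a code $\mathscr C\subseteq\Sigma_q^n$ with $|\mathscr C|\geq q^{(H_q(\tau)-\kappa)n}$ such that, for all $r$ and all $t+s\leq\tau n$, every codeword is identified within $\mathscr C$ by some set of $O_{q,\tau,\kappa}(1)$ reads. Conversely, if $r\geq qn$ and $t+s\geq\tau n$, then a code whose codewords have distinct balls has size at most $1+q^{H_q(\tau)n+1}$.
\end{thm}

A receiver that knows it has seen the whole ball only needs the balls to be distinct. The last theorem concerns this weaker requirement. It covers the single-deletion $s$-substitution channel over every alphabet.

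\begin{thm}\label{exact}
Let $r=0$.
\begin{enumerate}
\item If $t\leq q-2$, the balls of all sequences in $\Sigma_q^n$ are distinct if and only if $2t+s<n$.
\item If $q=2$ and $t=1$, they are distinct if and only if $2(s+1)<n$.
\end{enumerate}
\end{thm}

We first prove 1) of Theorem~\ref{main} and the lower bound on $N(\bm x)$. We then define $\mathscr R$ and prove a lemma that is used for both 2) and 3).

\subsection{Sequences whose error balls contain every output}

\emph{Observation 1}: A sequence $\bm z\in\Sigma_q^{n-t+r}$ lies in $B(\bm x)$ if and only if some subsequences $x_U$ and $z_V$ of length $n-t$ agree in at least $k$ places. The $a$th elements of $U$ and $V$ lie in $[a,a+t]$ and $[a,a+r]$, respectively. Hence position $h$ of $\bm z$ can only be paired with a position of $\bm x$ in $[h-r,h+t]$.

\emph{Observation 2}: Every $\bm x$ satisfies $N(\bm x)>\frac{t+s}{n}|B(\bm x)|$. Indeed, for each $\bm z\in B(\bm x)$, mark $k$ positions of $\bm x$ that give agreements in Observation 1. Some position is unmarked for at least a fraction $(t+s)/n$ of all $\bm z$. Changing $\bm x$ there gives a sequence whose ball contains all these $\bm z$.

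\begin{lem}\label{cyclic}
Suppose $r+t\geq q-1$ and $k\leq n/q$. If $y_{h+1}\equiv y_h+1\pmod q$ for all $h\in[n-1]$, then $B(\bm y)=\Sigma_q^{n-t+r}$.
\end{lem}
\begin{IEEEproof}
We may assume $n\geq q$, since otherwise $k=0$. Let $\bm z\in\Sigma_q^{n-t+r}$ and $m=n-t$. Note that $\lceil(n-q+1)/q\rceil=\lfloor n/q\rfloor\geq k$.

Case 1: $t\geq q-1$. If $qm\leq n$, then $z_{[m]}$ is a subsequence of $\bm y$ and we are done. Otherwise $m\leq n-q+1\leq qm$, so $[n-q+1]$ splits into consecutive intervals $T_1,\ldots,T_m$ with sizes in $[1,q]$. For each $d\in[0,q-1]$, pair $z_h$ with a position of $\bm y$ in $T_h+d$, choosing one that carries $z_h$ if possible. This is possible for exactly $|T_h|$ values of $d$. The $q$ pairings thus have $n-q+1$ agreements in total, and one of them has at least $k$.

Case 2: $t<q-1$. Let $r'=q-1-t\leq r$. For each $d\in[-r',t]$, pair $z_h$ with $y_{h+d}$, where $h$ ranges over $[1,m]$ if $d\geq0$ and over $[1-d,m-d]$ if $d<0$. Each of the $n-q+1$ positions $h\in[r'+1,m]$ occurs in all $q$ pairings and gives an agreement in exactly one. Again some pairing has at least $k$ agreements.
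\end{IEEEproof}

Lemma~\ref{cyclic} applies to $q\geq2$ different sequences $\bm y$. Every ball is therefore contained in the ball of another sequence, which proves 1) of Theorem~\ref{main}.

\subsection{Balanced and repeat-free sequences}

Fix $0<\epsilon<1$ and $0<p\leq1/q$. We take $p=1/q$ everywhere except in the proof of Theorem~\ref{codes}. Let $M=\lceil8/\epsilon\rceil$ and $\beta=1/(2M^3)$, and choose $0<\lambda\leq1/(8M^2)$ so small that
\begin{equation}\label{lam}
2^{2H_2(2\lambda)}(1-p)^{\beta}<1.
\end{equation}
Define, in this order,
$$\eta=\frac{p\lambda}{4},\quad A=\Big\lceil\frac{36}{\eta}\Big\rceil,\quad R=4qM^2A,\quad J=\Big\lceil\frac{4R}{\eta}\Big\rceil,\quad\gamma=\frac{\eta}{4R^J}.$$
These constants do not depend on $n$, and $\gamma\leq\eta\leq\epsilon/2$. From here to the end of Section IV, $n$ is sufficiently large.

For $c\in\Sigma_q$, the \emph{excess} of $c$ in $\bm w$ is $D_c(\bm w)=|\bm w|_c-p|\bm w|$. It is additive under concatenation. A \emph{hole} of a set $U$ of integers is an element of $[\min U,\max U]\setminus U$. We say that $\bm x\in\Sigma_q^n$ is
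\begin{itemize}
\item \emph{$c$-balanced} if $|D_c(\bm w)|\leq\gamma n$ for every substring $\bm w$ of $\bm x$;
\item \emph{repeat-free} if, whenever $U=\{u_1<\cdots<u_\ell\}$ and $V=\{v_1<\cdots<v_\ell\}$ have at most $2\lambda n$ holes each, $\ell\geq\beta n$ and $x_U=x_V$, we have $u_a=v_a$ for some $a$.
\end{itemize}
The following claim is proved in Appendix A.

\textbf{Claim 1}: Let the symbols of $\bm x$ be independent, each equal to $c$ with probability $p$ and to any given other symbol with probability $(1-p)/(q-1)$. Then $\bm x$ is $c$-balanced and repeat-free with probability $1-2^{-\Omega(n)}$.

For $p=1/q$, let $\mathscr R$ be the set of repeat-free sequences that are $c$-balanced for every $c$. By Claim 1, it has the size required in Theorem~\ref{main}.

Split $[n]$ into consecutive intervals $X_1,\ldots,X_M$ of sizes $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$. For $j\in[M-1]$, let $I_j=X_j\cup X_{j+1}$, so that $|I_j|\leq\epsilon n/2$. Given $\bm x,\bm y\in\Sigma_q^n$, a \emph{near-copy} of an interval $I$ is a strictly increasing map $f$ from a subset of $I$ to $[n]$ with three properties: $y_{f(u)}=x_u$ on its domain, it is undefined at no more than $\lambda n$ points of $I$, and its image has at most $\lambda n$ holes. Its restriction to a subinterval is again a near-copy.

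\begin{lem}\label{glue}
Let $\bm x$ be repeat-free, and let $f_j$ be a near-copy of $I_j$ for each $j\in[M-1]$. Then for each $j\in[2,M-1]$, there is $u_j\in X_j$ at which $f_{j-1}$ and $f_j$ are both defined and equal.
\end{lem}
\begin{IEEEproof}
By restriction, choose a near-copy of each $X_a$ with $a\neq j$, and add the restrictions of $f_{j-1}$ and $f_j$ to $X_j$. The sizes of the images of these $M+1$ maps sum to at least
$$(M+1)\Big(\frac nM-1-\lambda n\Big)\geq n+\frac{n}{2M}.$$
All the images lie in $[n]$. Hence two of the maps, say $g$ and $g'$, have images whose intersection $T$ satisfies $|T|\geq\frac{n}{2M}\big/\binom{M+1}{2}\geq\beta n$.

Let $U=g^{-1}(T)$ and $V=(g')^{-1}(T)$, so $x_U=y_T=x_V$. At a hole of $U$, either $g$ is undefined or its value is a hole of the image of $g'$. Thus $U$ has at most $2\lambda n$ holes, and the same holds for $V$. Since $\bm x$ is repeat-free, $g(u)=g'(u)$ for some $u$. The domains of $g$ and $g'$ then meet, so they are the two maps chosen for $X_j$.
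\end{IEEEproof}

\section{Reconstruction at error rates below $1-1/q$}

Throughout this section, we fix a symbol $c$, write $D=D_c$, and assume that
\begin{equation}\label{hyp}
\bm x\text{ is repeat-free and $c$-balanced,}\qquad t+s\leq(1-p-\epsilon)n.
\end{equation}
We write $\bm u\to\bm v$ if $\bm v$ is obtained from $\bm u$ by deleting symbols other than $c$ and inserting copies of $c$. Two facts follow from the definition.

\emph{Observation 3}: We have $\bm u\to\bm v_1\cdots\bm v_\ell$ if and only if $\bm u=\bm u_1\cdots\bm u_\ell$ with $\bm u_a\to\bm v_a$ for each $a$, where some $\bm u_a$ may be empty.

\emph{Observation 4}: Each such deletion raises $D$ by $p$, and each such insertion raises it by $1-p\geq p$. So if $\bm u\to\bm v$, then $D(\bm u)\leq D(\bm v)$, and at most $(D(\bm v)-D(\bm u))/p$ operations are used.

A \emph{$c$-read} of $\bm x$ is obtained by deleting $t$ symbols other than $c$, changing $s$ further symbols other than $c$ into $c$, and inserting $r$ copies of $c$. By \eqref{hyp}, $\bm x$ has at least $t+s+\epsilon n/2$ symbols other than $c$. We can therefore form a $c$-read that leaves any prescribed set of at most $\epsilon n/2$ positions untouched, and we can place its insertions anywhere.

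\begin{lem}\label{extreme}
Let $\bm y\in\Sigma_q^n$ satisfy $|\bm y|_c\leq|\bm x|_c$. If $B(\bm y)$ contains a $c$-read $\bm z$ of $\bm x$, then $|\bm y|_c=|\bm x|_c$ and $\bm y\to\bm z$.
\end{lem}
\begin{IEEEproof}
By Observation 1, $\bm y$ and $\bm z$ have a common subsequence $\bm w$ of length $k$. It has at most $|\bm y|_c\leq|\bm x|_c$ copies of $c$. It has at most $k-|\bm x|_c$ other symbols, because $\bm z$ has exactly that many. These bounds sum to $k$, so all of them are equalities. Hence $\bm w$ uses every $c$ of $\bm y$ and every symbol of $\bm z$ other than $c$.
\end{IEEEproof}

\subsection{For the case that no substring of $\bm y$ has a large excess}

For each $j\in[M-1]$, fix a $c$-read $\bm z^{(j)}$ that leaves $I_j$ untouched. Put its insertions at the end if $j<M-1$, and at the beginning if $j=M-1$. Then $x_{I_j}$ is a substring of $\bm z^{(j)}$. It is a prefix for $j=1$ and a suffix for $j=M-1$.

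\begin{lem}\label{flat}
Let $\bm y\in\Sigma_q^n$ satisfy $|\bm y|_c\leq|\bm x|_c$, and suppose that $D(\bm w)\leq\eta n$ for every substring $\bm w$ of $\bm y$. If $B(\bm y)$ contains $\bm z^{(1)},\ldots,\bm z^{(M-1)}$, then $\bm y=\bm x$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{extreme}, $|\bm y|_c=|\bm x|_c$, so $D(\bm y)=D(\bm x)\geq-\eta n$. Any substring $\bm w$ of $\bm y$ is obtained by removing a prefix and a suffix, each of excess at most $\eta n$. Hence $D(\bm w)\geq-3\eta n$.

By Lemma~\ref{extreme} and Observation 3, there are intervals $G_j\subseteq[n]$ with $y_{G_j}\to x_{I_j}$, where $G_1$ starts at $1$ and $G_{M-1}$ ends at $n$. By Observation 4, each of these transformations uses at most $4\eta n/p=\lambda n$ operations. Let $f_j$ send each position of $I_j$ that was not inserted to its origin in $G_j$. Then $f_j$ is a near-copy of $I_j$.

Take the points $u_j$ of Lemma~\ref{glue}, and let $v_j=f_{j-1}(u_j)=f_j(u_j)$ for $j\in[2,M-1]$. Set $u_1=v_1=0$ and $u_M=v_M=n$. Cutting the $j$th transformation at these points gives
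$$y_{[v_j+1,v_{j+1}]}\to x_{[u_j+1,u_{j+1}]},\qquad j\in[M-1].$$
Concatenating, we obtain $\bm y\to\bm x$. No insertion is used because $|\bm y|_c=|\bm x|_c$. No deletion is used either, because the lengths are equal.
\end{IEEEproof}

\subsection{For the case that some substring of $\bm y$ has a large excess}

In this subsection, $p=1/q$ and $r\leq n/\epsilon$. Define the scales
$$b_j=R^{J-j}\Big\lfloor\frac{\eta n}{2R^J}\Big\rfloor,\qquad j\in[0,J].$$
They satisfy $\gamma n<b_j\leq\eta n/2$. The next claim, proved in Appendix A, finds a scale at which the excess is spread evenly.

\textbf{Claim 2}: Suppose some substring of $\bm y\in\Sigma_q^n$ has excess greater than $\eta n$. Then for some $j\in[J]$, $\bm y$ contains $R$ consecutive blocks of length $b_j$, each with excess at least $\eta b_j/4$.

We build one read for each scale $j\in[J]$. Let $\ell=Ab_j$ and $P=\lfloor n/(M\ell)\rfloor$. Since $M\ell\leq Rb_1\leq n$, we have $P\geq1$ and $P\geq n/(2M\ell)$. Cut $\bm x$ into $P$ segments, all of length $M\ell$ except the last, whose length is in $[M\ell,2M\ell)$. Let $\bm f_a$ be the first $\ell$ symbols of the $a$th segment. These substrings occupy at most $n/M\leq\epsilon n/2$ positions. Fix a $c$-read that leaves them untouched and has at most $\lceil r/P\rceil$ insertions directly after each of them, and none elsewhere. It has the form
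$$\tilde{\bm z}^{(j)}=\bm f_1\bm v_1\bm f_2\bm v_2\cdots\bm f_P\bm v_P,$$
where
\begin{equation}\label{gap}
|\bm f_a|=\ell,\qquad|\bm v_a|\leq2M\ell+\frac{2M\ell}{\epsilon}+1\leq M^2\ell.
\end{equation}

\begin{lem}\label{rich}
Let $\bm y\in\Sigma_q^n$ satisfy $|\bm y|_c\leq|\bm x|_c$. If some substring of $\bm y$ has excess greater than $\eta n$, then $\tilde{\bm z}^{(j)}\notin B(\bm y)$ for some $j\in[J]$.
\end{lem}
\begin{IEEEproof}
Take $j$ from Claim 2, and let $\bm w$ be the substring formed by the $R$ blocks. Write $b=b_j$ and $\ell=Ab$. Suppose that $\tilde{\bm z}^{(j)}\in B(\bm y)$. By Lemma~\ref{extreme} and Observation 3,
$$\bm y=\bm g_1\bm h_1\cdots\bm g_P\bm h_P,\qquad\bm g_a\to\bm f_a,\quad\bm h_a\to\bm v_a.$$
By \eqref{gap}, each of these $2P$ parts has at most $M^2\ell$ copies of $c$. On the other hand, $D(\bm w)>0$ gives $|\bm w|_c>Rb/q=4M^2\ell$. So $\bm w$ is not contained in three consecutive parts, and hence it contains some $\bm g_a$ entirely.

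Every symbol of $\bm f_a$ other than $c$ comes from $\bm g_a$. As $\bm x$ is $c$-balanced,
$$|\bm g_a|\geq\ell-\ell/q-\gamma n\geq\ell/2-b\geq\ell/3.$$
The blocks lying entirely in $\bm g_a$ cover all but at most $2b$ of its symbols, and each remaining symbol contributes at least $-1/2$ to the excess. Therefore
$$D(\bm g_a)\geq\frac\eta4\big(|\bm g_a|-2b\big)-b\geq\frac{\eta Ab}{12}-2b\geq b>\gamma n\geq D(\bm f_a).$$
This contradicts Observation 4.
\end{IEEEproof}

\begin{IEEEproof}[Proof of 2) of Theorem~\ref{main}]
Let $\bm x\in\mathscr R$. For every $c\in\Sigma_q$, take the $M-1$ reads $\bm z^{(j)}$ and the $J$ reads $\tilde{\bm z}^{(j)}$. This gives at most $K=q(M-1+J)$ reads. Suppose they all lie in $B(\bm y)$ for some $\bm y\in\Sigma_q^n$. Since $\bm x$ and $\bm y$ have equal lengths, $|\bm y|_c\leq|\bm x|_c$ for some $c$. For this $c$, Lemma~\ref{rich} shows that no substring of $\bm y$ has excess greater than $\eta n$. Lemma~\ref{flat} then gives $\bm y=\bm x$.
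\end{IEEEproof}

\section{Reconstruction at error rates beyond $1-1/q$}

The obstruction in Lemma~\ref{cyclic} disappears when $r+t\leq q-2$. It can also be removed by coding.

\subsection{For the case that $r+t\leq q-2$}

We prove 3) of Theorem~\ref{main}. Let $\bm x\in\mathscr R$ and $B(\bm x)\subseteq B(\bm y)$, and fix $j\in[M-1]$. Since $k\geq\epsilon n$, some interval $I\subseteq[n]$ of size $k$ contains $I_j$. Delete $t$ symbols of $\bm x$ outside $I$ and append $r$ symbols. The result carries $x_I$ on an interval $I'$. It remains in $B(\bm x)$ whatever symbols we put in its other $s+r$ positions.

At each position $h\notin I'$, put a symbol that does not occur in $\bm y$ at any position in $[h-r,h+t]$. This is possible because $r+t+1<q$. The resulting read lies in $B(\bm y)$, and by Observation 1 its $k$ agreements with $\bm y$ must be exactly the positions of $I'$. We thus get a strictly increasing map $f$, defined on all of $I$, with $y_{f(u)}=x_u$. Its image lies in an interval of size $k+r+t$, so it has at most $q-2\leq\lambda n$ holes. Its restriction $f_j$ to $I_j$ is therefore a near-copy.

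Take the points $u_j$ of Lemma~\ref{glue}, and set $u_1=1$ and $u_M=n$. Using $f_j$ on $[u_j,u_{j+1}]$ for each $j$ defines a strictly increasing map from $[n]$ to $[n]$. Such a map is the identity, so $\bm y=\bm x$. Together with Observation 2, this completes the proof of Theorem~\ref{main}.

\subsection{For the case that the sequences are taken from a code}

We prove Theorem~\ref{codes}. Choose $0<p<1-\tau$ with $H_q(1-p)>H_q(\tau)-\kappa$, and let $\epsilon=1-\tau-p$ and $c=0$. Let $\mathscr C$ consist of the repeat-free, $0$-balanced sequences with exactly $\lfloor pn\rfloor$ zeros. Under the distribution in Claim 1, the sequences with $\lfloor pn\rfloor$ zeros are equally likely and have total probability $\Omega(n^{-1/2})$. Hence at least half of them lie in $\mathscr C$, and $|\mathscr C|\geq q^{H_q(1-p)n-o(n)}$.

If $t+s\leq\tau n$, every $\bm x\in\mathscr C$ satisfies \eqref{hyp}. Every $\bm y\in\mathscr C$ has as many zeros as $\bm x$, and its substrings have excess at most $\gamma n\leq\eta n$. By Lemma~\ref{flat}, which places no restriction on $r$, the reads $\bm z^{(1)},\ldots,\bm z^{(M-1)}$ identify $\bm x$ within $\mathscr C$.

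Conversely, let $r\geq qn$ and $t+s\geq\tau n$. Every $\bm z\in\Sigma_q^{n-t+r}$ has a constant subsequence of length $n-t$. By Observation 1, all sequences that contain every symbol at least $k$ times have the same ball, namely $\Sigma_q^{n-t+r}$. Since $k\leq(1-\tau)n$ and $\tau\geq1-1/q$, the usual entropy bound shows that the number of other sequences is at most
$$q\sum_{w\geq\tau n}\binom nw(q-1)^w\leq q^{H_q(\tau)n+1}.$$
This proves Theorem~\ref{codes}.

\section{Distinctness of the error balls of all sequences}

In this section, $r=0$ and we prove Theorem~\ref{exact}. We use the Sch\"utzenberger--Simon theorem \cite[Ch.~6]{Lothaire} in the following form: if $n/2<m\leq n$, then two sequences of length $n$ with the same set of length-$m$ subsequences are equal. A subsequence of $\bm y$ of length $n-t$ has $h$th symbol $y_{h+d_h}$, where $0\leq d_1\leq\cdots\leq d_{n-t}\leq t$. We call $d_h$ the \emph{offset} at $h$.

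\subsection{For the case that $t\leq q-2$}

Suppose $2t+s\geq n$, that is, $k\leq t$. Consider $0101\cdots$ and $1010\cdots$. A read of either one has at least $k$ symbols from $\{0,1\}$. Conversely, any $k$ such symbols can be matched in either sequence from left to right, raising the offset by at most one each time. Hence the two balls are equal.

Now suppose $k\geq t+1$, and let $\bm x\neq\bm y$. Since $n-t>n/2$, we may assume that some $\bm u$ of length $n-t$ is a subsequence of $\bm x$ but not of $\bm y$. Set $d_0=0$, and let $d_h$ be the least $d\in[d_{h-1},t]$ with $y_{h+d}=u_h$. This process fails at some position $h^*$. Let $T$ consist of $h^*$ and all $h<h^*$ with $d_h>d_{h-1}$, so $|T|\leq t+1$. If a subsequence of $\bm y$ agreed with $\bm u$ on $T$, then by induction its offset at each $h\in T\setminus\{h^*\}$ would be at least $d_h$. Its offset at $h^*$ would be at least $d_{h^*-1}$, which is impossible.

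Extend $T$ to a set $T'$ of $k$ positions. Let $\bm z$ equal $\bm u$ on $T'$, and elsewhere choose $z_h\notin\{y_h,\ldots,y_{h+t}\}$. Then $\bm z\in B(\bm x)\setminus B(\bm y)$.

\subsection{For the case that $q=2$ and $t=1$}

If $2(s+1)\geq n$, Lemma~\ref{cyclic} gives two equal balls. Suppose instead that $2k\geq n+1$, so $n\geq3$. Let $\bm x\neq\bm y$, where $\bm y$ has $\rho$ runs and $\bm x$ has at least $\rho$ runs. If $\rho=n$ and $2k=n+1$, the two sequences are alternating and have $k$ and $k-1$ zeros in some order. Then $0^{n-1}$ lies in exactly one ball. We may therefore assume $\rho<2k-1$.

A sequence has one subsequence of length $n-1$ for each run, and these sets differ for $\bm x$ and $\bm y$. So some such subsequence $\bm u$ of $\bm x$ is not a subsequence of $\bm y$. Let $\bm w_1,\ldots,\bm w_\rho$ be those of $\bm y$, ordered by the shortened run. There are distinct positions $h_2,\ldots,h_\rho$ such that $\bm w_{j-1}$ and $\bm w_j$ differ only at $h_j$. For $\bm z\in\Sigma_2^{n-1}$, let $S_j$ be the number of agreements between $\bm z$ and $\bm w_j$, and let $S=\max_jS_j$.

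We show that if $S\geq k$, then changing one symbol of $\bm z$ lowers $S$. If $\bm z$ agrees with all the $\bm w_j$ at some position, change it there. Otherwise $S_1+S_\rho=\rho-1<2S-2$, so by symmetry we may assume $S_1\leq S-2$. Consecutive values $S_j$ differ by one. Take the least $j$ with $S_j=S-1$ and change $\bm z$ at $h_j$. This lowers $S_j,\ldots,S_\rho$ by one and raises each earlier value to at most $S-1$.

For $\bm z=\bm u$ we have $S\leq n-2$. After at most $n-1-k=s$ changes we reach $S<k$, which gives a sequence in $B(\bm x)\setminus B(\bm y)$. This proves Theorem~\ref{exact}.

For binary sequences, the condition $2(t+s)<n$ thus ensures distinct balls both when $s=0$ and when $t=1$. It does not do so in general.

\begin{exam}\label{ex}
Let $q=2$, $n=2L$, $t=L-4$ and $s=3$, with $L$ large. Then $2(t+s)<n$ and $k=L+1$. Let $\mathscr F$ consist of the concatenations of $L$ blocks from $\{01,10\}$ that have no four consecutive equal blocks and that begin and end with $(01011010)^40101$. The size of $\mathscr F$ is exponential in $n$, yet all its members have the same ball. To see this, let $\bm x\in\mathscr F$ and $\bm z\in\Sigma_2^{L+4}$.

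Suppose $z_h\neq z_{h+1}$ for some $h\in[10,L-6]$. Choose $a\in[0,3]$ such that block $h-a$ of $\bm x$ equals $z_hz_{h+1}$. The first six blocks form three pairs of equal blocks, and so do the last six. Distribute the symbols of $\bm z$ in order. Give three symbols to each of $a$ of the first pairs and $3-a$ of the last pairs, two symbols to block $h-a$, and one to every other block. Each pair contains both $010$ and $101$, so it matches at least two of its three symbols. All remaining symbols can be matched. Hence $\bm z\in B(\bm x)$ for every $\bm x\in\mathscr F$.

Otherwise $z_{10}=\cdots=z_{L-5}=c$ for some $c$. If $\bm z\in B(\bm x)$, at least $L-17$ of these symbols are matched, all in different blocks. So blocks $19,\ldots,L-18$ are paired only with copies of $c$, and reversing any of them leaves the same number of agreements available. Hence $\bm z\in B(\bm y)$ for every $\bm y\in\mathscr F$.
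\end{exam}

\appendices
\section{Proofs of Claims 1 and 2}

\subsection{Proof of Claim 1}

By Hoeffding's inequality and a union bound over substrings, $\bm x$ fails to be $c$-balanced with probability at most $2n^2e^{-2\gamma^2n}$.

Fix $U=\{u_1<\cdots<u_\ell\}$ and $V=\{v_1<\cdots<v_\ell\}$ with $u_a\neq v_a$ for all $a$. The map $u_a\mapsto v_a$ is increasing and has no fixed point, so it has no cycle. Its $\ell$ arcs therefore form vertex-disjoint paths, and $x_U=x_V$ means that $\bm x$ is constant on each path. Every symbol has probability at most $1-p$, so this event has probability at most $(1-p)^\ell$.

A set is determined by its minimum, its maximum and its holes. Thus at most $n^22^{H_2(2\lambda)n}$ nonempty subsets of $[n]$ have at most $2\lambda n$ holes. The probability that $\bm x$ is not repeat-free is at most $n^4\big(2^{2H_2(2\lambda)}(1-p)^\beta\big)^n$, which is exponentially small by \eqref{lam}.

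\subsection{Proof of Claim 2}

Call $D(\bm w)/|\bm w|$ the \emph{density} of $\bm w$. It is always less than $1$. Cut the given substring into blocks of length $b_0$ and a shorter remainder. The remainder has excess at most $b_0\leq\eta n/2$. The blocks have total length at most $n$, so one of them, say $\bm w_0$, has density greater than $\eta/2$.

Suppose $\bm w_{j-1}$ has length $b_{j-1}$ and density $\theta\geq\eta/2$, where $j\in[J]$. Cut it into $R$ blocks of length $b_j$. If all of them have density at least $\eta/4$, the claim holds. Otherwise one has density less than $\theta-\eta/4$, so another has density at least $\theta+\eta/(4R)$. Call that block $\bm w_j$ and continue. If the process never stopped, $\bm w_J$ would have density greater than $J\eta/(4R)\geq1$, a contradiction.

\end{document}
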